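\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}

\title{An Exact Differentiability Criterion\\
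for Parametric Convex Value Functions\\
in Stochastic Multistage Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A capacity or a commitment is often fixed before a system is operated under
uncertainty, and then acts as a parameter of a multistage problem. Le~Franc,
Carpentier, Chancelier and De~Lara proved that convex value functions are
differentiable in such a parameter when the noise is finitely supported and the
parameter enters only the costs, differentiably. We first extend their theorem to
general noise, under an integrability condition that cannot be omitted. Under a
recourse condition, we then let the parameter enter the dynamics, the constraints
and nonsmooth costs. A backward recursion on families of linear subspaces gives a
necessary and sufficient condition for all problems with a given structure to have
a differentiable value. For polyhedral plus smooth costs and suitably bounded
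densities, the same condition yields a Lipschitz gradient, without regularization.
\end{abstract}

\section{Introduction}

We study problems in which a parameter $p$ is fixed once and for all, after which
a system is controlled over several stages under uncertainty. The parameter may be
a production profile announced a day ahead, or the capacity of a storage device.
To optimize it by gradient methods, one wants the optimal expected cost $\Phi(p)$
to be differentiable at \emph{every} point, preferably with a Lipschitz gradient.
Convexity only gives differentiability almost everywhere.

Our starting point is the main result of Le~Franc, Carpentier, Chancelier and
De~Lara \cite[Theorems~3.4 and~3.5]{LCCD}: the value functions of a convex problem
are differentiable in~$p$, and their gradients obey a backward induction. There,
the noise is stagewise independent with finite support, the controls lie in a
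compact set, the dynamics and the feasible controls do not depend on~$p$, and the
costs are differentiable in~$p$. The extension to continuous noise is left as a
question \cite[\S2.1]{LCCD}. The hypotheses also exclude a capacity constraint
such as $0\le x\le p$.

Several other results are related. For multistage linear programs,
\cite{CBC,TW,GSC} give directional derivatives, and gradients where they exist,
for instance when primal and dual solutions are unique. In concave dynamic
programming, differentiability was obtained for interior solutions in~\cite{BS},
and for binding constraints under rank conditions in~\cite{RS09}. The smoothing
effect of a density is used in~\cite{BEO}. It is well understood for two-stage
linear programs, whose expected recourse function is differentiable when the
right-hand side has a density~\cite{Kall}, with a Lipschitz gradient under bounds
on marginal densities~\cite{Wang,RS93}. With more stages, and noise acting on only
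some coordinates, two effects compete. Expectation removes some kinks, while
minimization combines the remaining ones into new kinks, which may involve the
parameter alone.

We determine the outcome of this competition. Our results are the following.
\begin{itemize}
\item[$(i)$] The theorem of \cite{LCCD} holds for general, possibly dependent,
noise and unbounded controls, under an integrability condition that is automatic
for finite supports (Theorem~\ref{th:smooth}). It is false without this condition
(Example~\ref{ex:counter}).
\item[$(ii)$] Under a recourse condition, the assumptions on how $p$ enters the
convex problem can all be replaced by one linear-algebraic criterion
(Theorem~\ref{th:main}).
\item[$(iii)$] The criterion is exact. Whenever it fails, some problem with the
same structure has a nondifferentiable value (Theorem~\ref{th:converse}).
\item[$(iv)$] For polyhedral plus smooth costs, which include multistage linear
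programs, the criterion also gives a Lipschitz gradient
(Theorem~\ref{th:lipschitz}).
\end{itemize}
To our knowledge, $(ii)$--$(iv)$ are new even for linear programs. The method is
to follow the direction spaces of \emph{all faces} of the subdifferentials through
the Bellman equation. At a given point, the largest of these spaces is the
$\mathcal V$-space of~\cite{LOS}. Classifying polyhedral functions by the normals
of their kinks is the idea behind the demand types of~\cite{BK}, and a description
of kinks that does not depend on the distribution appears in~\cite{FGL}, for
linear programs with random costs and finitely supported constraints.

We set up the problem in Sect.~\ref{sec:problem}. We prove $(i)$--$(iii)$ in
Sect.~\ref{sec:gradient} and $(iv)$ in Sect.~\ref{sec:lipschitz}. In
Sect.~\ref{sec:examples}, we work out the criterion on three examples.

\subsubsection*{Background Notions and Notations}

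\noindent\textit{Linear algebra.}
We write $P_\Lambda$ for the orthogonal projector on a subspace~$\Lambda$. For
symmetric matrices, $H[d]=d^\top Hd$, and $\preceq$ is the semidefinite order.

\noindent\textit{Convex analysis.}
A set $G$ has relative interior $\ri G$, indicator function $\iota_G$ and support
function $\sigma_G$. For proper convex functions,
$\partial(\theta_1+\theta_2)(z)=\partial\theta_1(z)+\partial\theta_2(z)$ if
$\theta_2$ is finite near~$z$, and the subdifferential of $\theta(F\cdot+b)$
at~$z$ is $F^\top\partial\theta(Fz+b)$ if $\theta$ is finite near $Fz+b$
\cite[Theorems~23.8 and~23.9]{R70}. A convex function that is finite on an open
set is differentiable almost everywhere on it, namely at the points where it has
a single subgradient \cite[\S25]{R70}.

\noindent\textit{Probability.}
Random variables are in bold. Let $\theta(z,\omega)\in\,]{-}\infty,+\infty]$ be
jointly measurable, convex in~$z$, and integrable in~$\omega$ for all $z$
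near~$\bar z$. Then $\omega\mapsto\partial\theta(\bar z,\omega)$ is measurable and
integrably bounded, with almost surely (a.s.) nonempty compact values, and
\cite{RW82}
\begin{equation}\label{eq:aumann}
\partial(\EE\theta)(\bar z)=\{\EE\gamma \mid \gamma
\text{ is a measurable selection of }\partial\theta(\bar z,\cdot)\}.
\end{equation}
We use the standard measurable selection rules of \cite[Chapter~14]{RW98}.

\section{Parametric Multistage Problems with General Noise}
\label{sec:problem}

We state the problem in \S\ref{sec:formulation} and define its value functions in
\S\ref{sec:value}.

\subsection{Problem Formulation}
\label{sec:formulation}

The state is $x\in\RR^{n_x}$, the control is $u\in\RR^{n_u}$, and the parameter
ranges over an open convex set $\cP\subset\RR^{n_p}$. We abbreviate
\[
y=(x,p)\in\YY=\RR^{n_x}\times\RR^{n_p},\qquad z=(y,u),\qquad
\cO=\RR^{n_x}\times\cP,
\]
and identify $\RR^{n_x}$ with $\RR^{n_x}\times\{0\}\subset\YY$. The problem is
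\begin{subequations}\label{eq:problem}
\begin{align}
\Phi(p)=\inf_{\bU}\ &\EE\Big[\sum_{t=0}^{T-1}L_t(\bY_t,\bU_t,\bW_t)
+K(\bY_T,\bW_T)\Big],\\
&\bY_0=(x_0,p),\quad
\bY_{t+1}=F_t(\bW_{t+1})(\bY_t,\bU_t)+b_t(\bW_{t+1})+\bD_{t+1}.
\end{align}
\end{subequations}
Here $b_t(w)$ and $\bD_{t+1}$ belong to $\RR^{n_x}$, and each $F_t(w)$ is a linear
map of the form
\begin{equation}\label{eq:F}
F(x,p,u)=(Ax+Bu+Cp,\ p).
\end{equation}
Thus the parameter stays fixed along trajectories. Each control $\bU_t$ is
integrable and is a function of the noises $(\bW_r,\bD_r)_{1\le r\le t}$.
Constraints are encoded by infinite costs.

\begin{assumption}[general noise]\label{as:noise}
The variables $\bW_t$ take values in Polish spaces, with $\bW_0=w_0$, and $\bD_t$
takes values in a subspace $S_t\subset\RR^{n_x}$. Given the past, the law of
$(\bW_{t+1},\bD_{t+1})$ is $\nu_t(dw'|\bW_t)\,\rho_t(s|\bW_t,w')\,ds$, where
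$\nu_t$ is a Borel kernel and $\rho_t$ is a Borel probability density for the
Lebesgue measure on $S_{t+1}$ (the Dirac mass if $S_{t+1}=\{0\}$).
\end{assumption}

With $S_t=\{0\}$ this is no restriction, since $\bW_t$ may be the whole history of
any process. A nonzero $S_t$ records the directions in which the state receives a
noise with a density.

\begin{assumption}[convexity and growth]\label{as:convex}
All data are Borel. The functions $L_t(\cdot,w)$ and $K(\cdot,w)$ are convex and
lower semicontinuous (lsc), with values in $]{-}\infty,+\infty]$. There are
constants $c$ and $c_m$, for every $m>0$, such that
\[
L_t(y,u,w)\ge m|u|-c_m(1+|y|),\qquad K(y,w)\ge -c(1+|y|),
\]
and $\EE_w\big[\|F_t(\bW_{t+1})\|+|b_t(\bW_{t+1})|+|\bD_{t+1}|\big]\le c$, where
$\EE_w$ is the expectation given $\bW_t=w$.
\end{assumption}

These two assumptions are in force throughout.

\begin{remark}\label{rm:source}
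The convex problems of \cite{LCCD} are a special case. Take $S_t=\{0\}$, $C=0$,
independent finitely supported $\bW_t$, and let $L_t$ be the expectation of their
stage cost with respect to $\bW_{t+1}$. The growth conditions hold because their
controls lie in a compact set and lsc convex costs have affine minorants.
\end{remark}

\subsection{Parametric Value Functions}
\label{sec:value}

Given $t$ and $z$, we write $\bW'=\bW_{t+1}$ and
$\bY'=F_t(\bW')z+b_t(\bW')+\bD_{t+1}$. The Bellman equations are $V_T=K$ and
\begin{equation}\label{eq:bellman}
R_t(z,w)=\EE_w\big[V_{t+1}(\bY',\bW')\big],\qquad Q_t=L_t+R_t,\qquad
V_t(y,w)=\inf_u Q_t(y,u,w).
\end{equation}
A control attaining the infimum is called \emph{optimal at $(y,w)$}.

\begin{lemma}\label{le:dp}
The functions $R_t,Q_t,V_t$ are Borel, and are convex lsc for fixed~$w$. Optimal
controls exist and, for some constant~$c$,
\begin{equation}\label{eq:lower}
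Q_t(y,u,w)\ge|u|-c(1+|y|),\qquad V_t(y,w)\ge-c(1+|y|).
\end{equation}
Moreover, $\Phi(p)=V_0(x_0,p,w_0)$.
\end{lemma}

\begin{proof}
Suppose that $V_{t+1}$ has the stated properties. Then $R_t$ is Borel, convex, lsc
by Fatou's lemma, and at least $-c'(1+|y|+|u|)$. Taking $m=c'+1$ in
Assumption~\ref{as:convex} gives~\eqref{eq:lower}. Hence the level sets of $Q_t$
in~$u$ are compact, locally uniformly in~$y$, so that the infimum is attained and
$V_t$ is convex lsc. A Borel function with compact level sets in~$u$ has a Borel
infimum and a Borel minimizer \cite[Corollary~1]{BP}.

Integrable controls give integrable states, hence costs with integrable negative
parts. Summing the expectations of
$V_t(\bY_t,\bW_t)\le Q_t(\bY_t,\bU_t,\bW_t)$ gives $V_0\le\Phi$. If
$V_0<+\infty$, equality holds for the Borel optimal feedback, whose controls are
integrable by~\eqref{eq:lower} and forward induction.
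\end{proof}

\section{Gradients and Kinks of Convex Parametric Value Functions}
\label{sec:gradient}

We proceed in four steps.
\begin{itemize}
\item In \S\ref{sec:smooth}, we treat costs that are differentiable in the
parameter, with no recourse condition.
\item In \S\ref{sec:kinks}, we define kink spaces and establish their calculus.
\item In \S\ref{sec:criterion}, we propagate them through~\eqref{eq:bellman} and
obtain the criterion.
\item In \S\ref{sec:converse}, we prove that the criterion is necessary.
\end{itemize}

\subsection{Differentiable Costs and General Noise}
\label{sec:smooth}

\begin{assumption}[differentiable costs]\label{as:smooth}
The dynamics do not depend on~$p$, that is, $C=0$ in~\eqref{eq:F}. For all
$(t,x,u,w)$,
\begin{enumerate}
\item each of $L_t(x,\cdot,u,w)$ and $K(x,\cdot,w)$ is either identically
$+\infty$ on~$\cP$, or finite and differentiable on~$\cP$;
\item $Q_t(x,\cdot,u,w)$ is either identically $+\infty$ on~$\cP$, or finite
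on~$\cP$.
\end{enumerate}
\end{assumption}

Item~2 is an integrability condition, which can be checked on the data.

\begin{proposition}\label{pr:integrability}
Item~2 follows from the rest of Assumption~\ref{as:smooth} if the conditional laws
of the noises are finitely supported. It also follows if, for all $p,p'\in\cP$,
there is $c$ such that, for all $(t,x,u,w)$,
\begin{align*}
L_t(x,p',u,w)&\le c\,\big(1+|x|+|u|+|L_t(x,p,u,w)|\big),\\
K(x,p',w)&\le c\,\big(1+|x|+|K(x,p,w)|\big).
\end{align*}
\end{proposition}

\begin{proof}
In the first case, the alternative of item~2 passes from $V_{t+1}$ to the finite
sum $Q_t$, then to~$V_t$. In the second case, suppose that $V_{t+1}$ satisfies the
inequality required of~$K$. The lower bounds on $L_t$ and $V_{t+1}$ give
$Q_t(x,p',u,w)\le c'(1+|x|+|u|+|Q_t(x,p,u,w)|)$, which implies item~2.
By~\eqref{eq:lower}, the term $|u|$ can be dropped after increasing~$c'$. Taking
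$u$ optimal at $(x,p,w)$ gives the inequality for~$V_t$.
\end{proof}

\begin{theorem}\label{th:smooth}
Under Assumption~\ref{as:smooth}, each function $V_t(x,\cdot,w)$ is either
identically $+\infty$ on~$\cP$, or finite and differentiable on~$\cP$. In the
latter case, for $t<T$, $p\in\cP$ and any $u$ optimal at $(x,p,w)$,
\begin{equation}\label{eq:gradient0}
\nabla_pV_t(x,p,w)=\nabla_pL_t(x,p,u,w)+\EE_w\big[\nabla_pV_{t+1}(\bY',\bW')\big].
\end{equation}
\end{theorem}

\begin{proof}
We argue by backward induction. Let $V_t(x,p,w)$ be finite and $u$ be optimal. By
item~2, $Q_t(x,\cdot,u,w)$ is finite on~$\cP$, hence so is $V_t(x,\cdot,w)$. The
next state $\mathbf X'$ does not depend on~$p$. The random convex function
$V_{t+1}(\mathbf X',\cdot,\bW')$ is therefore integrable at each point of~$\cP$,
and it is a.s.\ differentiable by induction. By~\eqref{eq:aumann}, the only
subgradient of $Q_t(x,\cdot,u,w)$ at~$p$ is the right-hand side
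of~\eqref{eq:gradient0}. We conclude as in~\cite{BS}: since
$V_t(x,\cdot,w)\le Q_t(x,\cdot,u,w)$ with equality at~$p$, every subgradient of
the former at~$p$ is a subgradient of the latter.
\end{proof}

By Remark~\ref{rm:source} and Proposition~\ref{pr:integrability}, this contains
the differentiability statement and the gradient formula of
\cite[Theorem~3.5]{LCCD}, with $\cP$ the interior of their parameter domain. The
next example shows that their hypotheses do not suffice for continuous noise.

\begin{example}\label{ex:counter}
Let $T=1$, $\cP=\,]{-}1,1[$, $x_1=u$, $L_0=3u+\iota_{[0,1]}(u)$ and
$K(x,p,w)=e^{w(p-x)}$. Let $\bW_1$ have density $2w^{-3}$ on $[1,+\infty[$, so
that $\EE\bW_1=2$. The controls are bounded and the costs are analytic in~$p$.
However, $Q_0$ is finite only for $\max(p,0)\le u\le1$, where it increases
with~$u$. Hence $\Phi(p)=\EE e^{p\bW_1}$ for $p\le0$ and $\Phi(p)=1+3p$ for
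$p\ge0$. The one-sided derivatives at~$0$ are $2$ and~$3$.
\end{example}

\subsection{Kink Spaces of Sums, Marginal Functions and Expectations}
\label{sec:kinks}

From now on, we drop Assumption~\ref{as:smooth}.

\begin{definition}[kink spaces]
For a point $g$ of a convex set~$G$, let
\[
\Lambda(G,g)=\{n\mid g\pm\varepsilon n\in G\text{ for some }\varepsilon>0\}.
\]
The \emph{kink spaces} of a convex function $\theta$ at~$z$ are the subspaces
$\Lambda(\partial\theta(z),g)$, for $g\in\partial\theta(z)$.
\end{definition}

In finite dimension, $\Lambda(G,g)$ is the direction space of the face of~$G$ that
has $g$ in its relative interior. In particular,
$\spn(\partial\theta(z)-\partial\theta(z))$ is a kink space whenever
$\partial\theta(z)\neq\emptyset$. Adding a differentiable convex function does not
change kink spaces. Those of the indicator function of a polyhedron are spanned by
normals of active constraints.

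For a subspace $M\subset\YY\times\RR^{n_u}$, we set
$M^\flat=\{n\in\YY\mid(n,0)\in M\}$.

\begin{lemma}\label{le:image}
Let $\cG$ be a convex subset of a real vector space, and $\pi$ a linear map
into~$\RR^n$. For each $g\in\pi\cG$, there is $\gamma\in\cG$ with $\pi\gamma=g$
and $\Lambda(\pi\cG,g)=\pi\Lambda(\cG,\gamma)$.
\end{lemma}

\begin{proof}
The inclusion $\supset$ holds for every preimage $\gamma$ of~$g$. Choose
$n_1,\dots,n_k$, with $k\ge1$, spanning $\Lambda(\pi\cG,g)$ and so small that
$g\pm n_i=\pi\gamma_i^\pm$ with $\gamma_i^\pm\in\cG$. Let $\gamma$ be the mean of
these $2k$ points, so that $\pi\gamma=g$. Replacing $\gamma_i^\mp$ by
$\gamma_i^\pm$ in this mean shows that
$\gamma\pm(\gamma_i^+-\gamma_i^-)/(2k)\in\cG$. Hence
$2n_i\in\pi\Lambda(\cG,\gamma)$.
\end{proof}

\begin{lemma}\label{le:calculus}
The following rules hold for proper convex functions.
\begin{enumerate}
\item If $\theta_2$ is finite near~$z$, each kink space of $\theta_1+\theta_2$
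at~$z$ is the sum of a kink space of~$\theta_1$ and one of~$\theta_2$ at~$z$.
\item If $\theta$ is finite near $Fz+b$, each kink space of $\theta(F\cdot+b)$
at~$z$ is $F^\top\Lambda$, where $\Lambda$ is a kink space of~$\theta$ at $Fz+b$.
\item If $V=\inf_uQ(\cdot,u)$ and $V(y)=Q(y,u)$ is finite, each kink space of~$V$
at~$y$ is $M^\flat$, where $M$ is a kink space of~$Q$ at $(y,u)$.
\item Let $\theta$ be as in~\eqref{eq:aumann}, and let $\Omega_0$ have probability
one. Each kink space of $\EE\theta$ at~$\bar z$ is a finite sum
$\sum_j\Lambda_j$, where $\Lambda_j$ is a kink space of $\theta(\cdot,\omega_j)$
at~$\bar z$ and $\omega_j\in\Omega_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For rule~1, apply Lemma~\ref{le:image} to the addition map on
$\partial\theta_1(z)\times\partial\theta_2(z)$. For rule~2, apply it to $F^\top$.
For rule~3, the definition of subgradients gives
\begin{equation}\label{eq:marginal}
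\partial V(y)=\{g\mid(g,0)\in\partial Q(y,u)\},\quad\text{hence}\quad
\Lambda(\partial V(y),g)=\Lambda\big(\partial Q(y,u),(g,0)\big)^\flat.
\end{equation}

We turn to rule~4. Let $G(\omega)=\partial\theta(\bar z,\omega)$, let $\cG$ be the
set of its measurable selections, and let $\Lambda$ be a kink space of $\EE\theta$
at~$\bar z$. By~\eqref{eq:aumann} and Lemma~\ref{le:image}, there is
$\gamma\in\cG$ with $\Lambda=\{\EE\delta\mid\delta\in\Lambda(\cG,\gamma)\}$. The
kink space $\Lambda_\omega=\Lambda(G(\omega),\gamma(\omega))$ is spanned by the
symmetric compact set
\[
\Delta(\omega)=\big(G(\omega)-\gamma(\omega)\big)\cap
\big(\gamma(\omega)-G(\omega)\big),
\]
which depends measurably on~$\omega$.

Given $d\perp\Lambda$, select measurably a maximizer $\delta(\omega)$ of
$\langle\cdot,d\rangle$ on $\Delta(\omega)$. Then $\gamma\pm\delta\in\cG$, so
$\EE\langle\delta,d\rangle=0$. As $\langle\delta,d\rangle\ge0$, the maximum
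vanishes a.s., and thus $\Lambda_\omega\perp d$ a.s. Letting $d$ run over a basis
of $\Lambda^\perp$, we get $\Lambda_\omega\subset\Lambda$ on an event
$\Omega_1\subset\Omega_0$ of probability one.

Conversely, every $\delta\in\Lambda(\cG,\gamma)$ satisfies
$\delta(\omega)\in\Lambda_\omega$ a.s., so $\EE\delta$ belongs to the subspace
$\sum_{\omega\in\Omega_1}\Lambda_\omega$. This subspace therefore
equals~$\Lambda$, and finitely many terms span it.
\end{proof}

\subsection{A Differentiability Criterion by Backward Induction}
\label{sec:criterion}

The criterion depends on the problem only through the following data.

\begin{definition}[type]
A \emph{type} consists of families $\cA_0,\dots,\cA_{T-1}$ of subspaces of
$\YY\times\RR^{n_u}$ and a family $\cA_T$ of subspaces of~$\YY$, all
containing~$\{0\}$, of nonempty sets $\cF_0,\dots,\cF_{T-1}$ of maps of the
form~\eqref{eq:F}, and of subspaces $S_1,\dots,S_T$ of~$\RR^{n_x}$.

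Problem~\eqref{eq:problem} \emph{has this type} if Assumption~\ref{as:noise} holds
with these $S_t$, if $F_t(w)\in\cF_t$ for all~$w$, and if the kink spaces of
$L_t(\cdot,w)$ and $K(\cdot,w)$, at points with $p\in\cP$, belong to $\cA_t$
and~$\cA_T$ respectively.
\end{definition}

Given a type, we define families of subspaces by $\cK_T=\cA_T$ and
\begin{subequations}\label{eq:recursion}
\begin{align}
\cR_t&=\Big\{\sum_{j=1}^mF_j^\top\Lambda_j\ \Big|\ m\ge1,\ F_j\in\cF_t,\
\Lambda_j\in\cK_{t+1},\ \Lambda_j\perp S_{t+1}\Big\},\\
\cK_t&=\big\{(\Lambda+M)^\flat\mid\Lambda\in\cA_t,\ M\in\cR_t\big\}.
\end{align}
\end{subequations}
All these families contain~$\{0\}$. A space that is not orthogonal to $S_{t+1}$ is
discarded altogether, which is sharper than intersecting it with $S_{t+1}^\perp$.
We say that \emph{the criterion holds at stage~$t$} if
\begin{equation}\label{eq:criterion}
\Lambda\subset\RR^{n_x}\times\{0\}\qquad\text{for all }\Lambda\in\cK_t.
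\end{equation}
The type is \emph{finite} if all $\cA_t$ and $\cF_t$ are finite. This is so for
linear programs with fixed matrices and random prices and right-hand sides. The
criterion is then decided by finitely many operations of linear algebra.

We need a recourse condition, of the kind used in~\cite{GLP}.

\begin{assumption}[recourse]\label{as:recourse}
There are open sets $\cO_t\subset\cO$, with $\{x_0\}\times\cP\subset\cO_0$, such
that $V_t(\cdot,w)$ is finite on~$\cO_t$ for all~$w$. If $t<T$, $y\in\cO_t$ and
$u$ is optimal at $(y,w)$, then $R_t(\cdot,w)$ is finite near $z=(y,u)$, and
$\bY'\in\cO_{t+1}$ a.s.
\end{assumption}

We speak of \emph{complete recourse} when $V_t$ is finite on~$\cO$ and $R_t$ is
finite on $\cO\times\RR^{n_u}$. By backward induction, this holds if $F_t$, $b_t$
and $\bD_t$ are bounded, and if $K$ and $\inf_uL_t$ are bounded above on compact
subsets of~$\cO$, uniformly in~$w$.

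We can now state our main result.

\begin{theorem}\label{th:main}
Consider a problem of a given type that satisfies Assumption~\ref{as:recourse},
and let $y\in\cO_t$.
\begin{enumerate}
\item Every kink space of $V_t(\cdot,w)$ at~$y$ belongs to~$\cK_t$.
\item If the criterion holds at stage~$t$, then $V_t(\cdot,w)$ is differentiable
with respect to~$p$ at~$y$. In particular, if it holds at stage~$0$, then $\Phi$
is continuously differentiable on~$\cP$.
\item In that case, for $t<T$ and any $u$ optimal at $(y,w)$,
\begin{equation}\label{eq:gradient}
\nabla_pV_t(y,w)=g_p+\EE_w\big[C_t(\bW')^\top\boldsymbol\lambda+\mathbf q\big].
\end{equation}
Here $(g_x,g_p,g_u)\in\partial L_t(y,u,w)$ and the measurable selection
$(\boldsymbol\lambda,\mathbf q)$ of $\partial V_{t+1}(\bY',\bW')$ are arbitrary,
subject to $g_u+\EE_w[B_t(\bW')^\top\boldsymbol\lambda]=0$. Such a choice exists.
\end{enumerate}
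\end{theorem}

\begin{proof}
Claim~1 holds for $t=T$. Assume it at stage $t+1$. Fix $y\in\cO_t$, $w$ and an
optimal control~$u$, and let $z=(y,u)$.

First, we use the density. For fixed $w'$, the function
$s\mapsto V_{t+1}(F_t(w')z+b_t(w')+s,w')$ is convex on $S_{t+1}$. It is
differentiable at almost every $s$ for which its argument lies in~$\cO_{t+1}$. The
exceptional pairs $(w',s)$ form a Borel set, since they are described by one-sided
partial derivatives. By Assumptions~\ref{as:noise} and~\ref{as:recourse}, there is
an event $\Omega_0$ of probability one on which $\bY'\in\cO_{t+1}$ and
$V_{t+1}(\cdot,\bW')$ is differentiable along $S_{t+1}$ at~$\bY'$. On~$\Omega_0$,
all subgradients at $\bY'$ have the same projection on $S_{t+1}$, so all kink
spaces at $\bY'$ are orthogonal to $S_{t+1}$. They belong to $\cK_{t+1}$ by
induction.

Second, we apply Lemma~\ref{le:calculus}. By rules~2 and~4, the kink spaces of
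$R_t(\cdot,w)$ at~$z$ belong to~$\cR_t$. By rules~1 and~3, those of $V_t(\cdot,w)$
at~$y$ belong to~$\cK_t$. This proves claim~1.

Third, if the criterion holds, claim~1 applied to
$\spn(\partial V_t-\partial V_t)$ shows that all subgradients of $V_t(\cdot,w)$
at~$y$ have the same $p$-component. As $V_t(\cdot,w)$ is finite near~$y$, the
chain rule shows that this is the only subgradient of $V_t(x,\cdot,w)$ at~$p$.
Claim~2 follows, since a differentiable convex function is continuously
differentiable.

Finally, by~\eqref{eq:marginal}, \eqref{eq:aumann} and the sum and chain rules,
the nonempty set $\partial V_t(y,w)\times\{0\}$ consists of the vectors
\[
(g_x,g_p,g_u)+\EE_w\big[F_t(\bW')^\top(\boldsymbol\lambda,\mathbf q)\big]
\]
whose $u$-component is zero. The pair $(\boldsymbol\lambda,\mathbf q)$ can be
taken measurable by measurable selection. Since
$F^\top(\lambda,q)=(A^\top\lambda,\,C^\top\lambda+q,\,B^\top\lambda)$, claim~3
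follows.
\end{proof}

\begin{remark}
As in \cite{LCCD}, formula~\eqref{eq:gradient} only involves points with the same
parameter~$p$. If $C=0$ and no vector of any space in any $\cA_t$ has a nonzero
$p$-component, the criterion holds at every stage and \eqref{eq:gradient} reduces
to~\eqref{eq:gradient0}. In general, the criterion can hold at stage~$0$ although
the later value functions are not differentiable in~$p$. This is beyond the reach
of an induction on differentiability itself.
\end{remark}

\subsection{Necessity of the Criterion}
\label{sec:converse}

\begin{theorem}\label{th:converse}
Consider a type for which the criterion fails at stage~$0$.
\begin{enumerate}
\item There is a problem of this type, with complete recourse, finitely valued
$\bW_t$, and $\bD_t$ conditionally uniform on a ball of~$S_t$, whose value $\Phi$
is not differentiable at $0\in\cP$.
\item Suppose that each $\cA_t$ is the family of kink spaces, at points with
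$p\in\cP$, of a given lsc convex function~$\ell_t$. Suppose that these functions
satisfy the growth conditions of Assumption~\ref{as:convex}, and that $\ell_T$ and
$\inf_u\ell_t$, for $t<T$, are finite on~$\cO$. If all $\ell_t$ are polyhedral, or
if all $S_t=\{0\}$, then the costs in claim~1 can be taken to be translates of
the~$\ell_t$ plus affine functions, with $\cP$ replaced by a neighborhood of~$0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call a convex function a \emph{ridge for~$\Lambda$} if it agrees near~$0$ with
$\sigma_G$, where $G$ is closed and convex, $0\in\ri G$ and $\spn G=\Lambda$. Its
subdifferential at~$0$ is then~$G$.

$\bullet$ \emph{Costs.} We attach a cost to each $\Lambda_0\in\cA_t$. For claim~1,
take $|P_{\Lambda_0}z|+\max(|u|-1,0)^2$, or $|P_{\Lambda_0}y|$ if $t=T$. Its
subdifferentials are points or translated Euclidean balls of~$\Lambda_0$, so its
only kink spaces are $\{0\}$ and~$\Lambda_0$. It is a ridge for~$\Lambda_0$.

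For claim~2, write $\Lambda_0=\Lambda(\partial\ell_t(\bar z),g)$ and take
\begin{equation}\label{eq:tilt}
z\mapsto\ell_t(\bar z+z)-\ell_t(\bar z)-\langle g,z\rangle.
\end{equation}
If $\ell_t$ is polyhedral, the face of $\partial\ell_t(\bar z)$ having $g$ in its
relative interior is exposed by some vector~$d$, and it equals
$\partial\ell_t(\bar z+\varepsilon d)$ for small $\varepsilon>0$. We replace
$\bar z$ by $\bar z+\varepsilon d$. Since the increment of a polyhedral function
agrees locally with the support function of its subdifferential, \eqref{eq:tilt}
is then a ridge for~$\Lambda_0$.

$\bullet$ \emph{Scenario tree.} Label the root by a space in $\cK_0$ containing a
vector $(\lambda,q)$ with $q\ne0$. At a node of depth $t<T$ with label
$\Lambda\in\cK_t$, use~\eqref{eq:recursion} to write
\[
\Lambda=M^\flat,\qquad M=\Lambda_0+\sum_{j=1}^mF_j^\top\Lambda_j .
\]
Give this node the cost attached to~$\Lambda_0$, and $m$ equally likely children.
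Child~$j$ has label~$\Lambda_j$ and is reached with $F=F_j$ and $b=0$. A leaf gets
the final cost attached to its label. Let $\bW_t$ be the current node, and let
$x_0=0$. Given~$\bW_t$, let $\bD_{t+1}$ be independent of $\bW_{t+1}$ and uniform
on a centered ball of $S_{t+1}$, whose radius is chosen below.

The tree is finite. Whatever the radii, the problem therefore satisfies
Assumptions~\ref{as:noise} and~\ref{as:convex}, and has the given type and
complete recourse for $p$ in a neighborhood of~$0$. It suffices to prove that, at
each node $w$ with label~$\Lambda$,
\begin{equation}\label{eq:goal}
0\in\partial V_t(0,w)\qquad\text{and}\qquad
\Lambda\subset\Lambda(\partial V_t(0,w),0).
\end{equation}
Indeed, at the root this gives $\pm\varepsilon q\in\partial\Phi(0)$ for some
$\varepsilon>0$.

$\bullet$ \emph{The case where all $S_t=\{0\}$.} Property~\eqref{eq:goal} holds at
the leaves. If it holds at the children $w_j$ of~$w$, then
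\[
\partial Q_t(0,w)\supset\partial L_t(0,w)
+\frac1m\sum_jF_j^\top\partial V_{t+1}(0,w_j)\ni0.
\]
Hence $u=0$ is optimal at $(0,w)$ and $M\subset\Lambda(\partial Q_t(0,w),0)$.
Now~\eqref{eq:marginal} gives~\eqref{eq:goal}.

$\bullet$ \emph{The case where the costs are ridges.} We show that $V_t(\cdot,w)$
is a ridge for the label of~$w$, which implies~\eqref{eq:goal}. This holds at the
leaves. Suppose that $V_{t+1}(\cdot,w_j)=\sigma_{G_j}$ near~$0$. The sets $G_j$
are compact, by complete recourse. As $\Lambda_j\perp S_{t+1}$, each
$\sigma_{G_j}$ is invariant under translation by $S_{t+1}$. With a small enough
radius at~$w$, we thus have, near~$0$,
\[
Q_t(\cdot,w)=\sigma_G,\qquad G=\partial L_t(0,w)+\frac1m\sum_jF_j^\top G_j .
\]
The set $G$ is closed and convex, with $0\in\ri G$ and $\spn G=M$. So
$G'=\{g\mid(g,0)\in G\}$ satisfies $0\in\ri G'$ and $\spn G'=\Lambda$. As $\ri G$
meets $\YY\times\{0\}$, we have $\sigma_{G'}(y)=\min_u\sigma_G(y,u)$, with the
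minimum attained \cite[Theorem~16.3]{R70}.

By convexity, $Q_t(\cdot,w)\ge\sigma_G$ everywhere. Hence
$V_t(\cdot,w)\ge\sigma_{G'}$, and $G'$ is bounded. Next, $\sigma_G(z)$ depends only
on $P_Mz$ and is at least $r|P_Mz|$ for some $r>0$. A minimizer $u(y)$ therefore
satisfies $P_M(0,u(y))=O(|y|)$. Choosing it orthogonal to the kernel of
$u\mapsto P_M(0,u)$, we get $u(y)=O(|y|)$. For small~$y$, it follows that
$V_t(y,w)\le Q_t(y,u(y),w)=\sigma_{G'}(y)$. This completes the induction.
\end{proof}

\begin{remark}
Theorems~\ref{th:main} and~\ref{th:converse} show that the criterion holds at
stage~$0$ if and only if $\Phi$ is differentiable for every problem of the type
that satisfies Assumption~\ref{as:recourse}. This is a statement about a class of
problems. A particular instance may be differentiable when the criterion fails,
for example because its optimal trajectories avoid the kinks.
\end{remark}

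\section{Lipschitz Continuity of the Gradient}
\label{sec:lipschitz}

We state the quantitative result in \S\ref{sec:lipstatement}. We prove it in
\S\ref{sec:lipproof}, by showing that the recursion~\eqref{eq:recursion} also
describes the directions of large curvature.

\subsection{Polyhedral Plus Smooth Costs}
\label{sec:lipstatement}

\begin{assumption}[polyhedral plus smooth costs]\label{as:poly}
The problem has a finite type and complete recourse. There are constants
$\beta>0$ and $\bar\rho,\kappa\ge0$ such that
\begin{enumerate}
\item each of $L_t(\cdot,w)$ and $K(\cdot,w)$ is of the form $h+\ell$, where $h$
is convex with a $\beta$-Lipschitz gradient and $\ell$ is a polyhedral convex
function, possibly taking the value~$+\infty$;
\item $\rho_t(s|w,w')\le\bar\rho\,(1+|s|)^{-\dim S_{t+1}}$;
\item $|V_t(y+s,w)-V_t(y,w)|\le\kappa|s|$ for $t\ge1$, $y\in\cO$ and $s\in S_t$.
\end{enumerate}
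\end{assumption}

Items~2 and~3 are no restriction when all $S_t=\{0\}$. Item~3 holds if the costs
are uniformly Lipschitz on domains $\{z\mid N_tz\le r_t(w)\}$ with fixed
matrices~$N_t$. Indeed, by Hoffman's bound~\cite{Hoffman}, a control feasible for
$y\in\cO$ is within distance $O(|y-y'|)$ of one feasible for $y'\in\cO$, so
Lipschitz continuity passes from $V_{t+1}$ to~$V_t$.

\begin{theorem}\label{th:lipschitz}
Under Assumption~\ref{as:poly}, if the criterion holds at stage~$t$, then
$\nabla_pV_t(x,\cdot,w)$ is Lipschitz on~$\cP$ with constant
$\Gamma(\beta+\bar\rho\kappa)$, where $\Gamma$ depends only on the type.
\end{theorem}

Together with claim~2 of Theorem~\ref{th:converse}, this gives a dichotomy for the
type of given polyhedral costs. Either some instance has a kink in~$\Phi$, or all
instances satisfying Assumption~\ref{as:poly} obey this Lipschitz bound.

\subsection{Propagation of Hessian Bounds}
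\label{sec:lipproof}

Let $a=\beta+\bar\rho\kappa$. For a finite family $\cK$ of subspaces and
$\Gamma\ge1$, let $\cH(\cK,\Gamma)$ be the set of symmetric matrices~$H$ such that
\begin{equation}\label{eq:H}
H_0\preceq H\preceq\Gamma(H_0+aI)\quad\text{for some}\quad
H_0=\sum_{\Lambda\in\cK}m_\Lambda P_\Lambda,\quad m_\Lambda\ge0.
\end{equation}
This set is convex. It is closed, because $m_\Lambda\le\|H\|$ for
$\Lambda\ne\{0\}$.

The next lemma handles minimization. Its constant does not depend on the weights,
as in the classical bounds for weighted least squares~\cite{Stewart}.

\begin{lemma}\label{le:schur}
Consider a finite type, $\Lambda\in\cA_t$ and
$H\in\cH(\{\Lambda\}\cup\cR_t,\Gamma)$. The quadratic form
$H^\flat[d]=\inf_vH[(d,v)]$ on~$\YY$ belongs to $\cH(\cK_t,\Gamma')$, where
$\Gamma'$ depends only on $\Gamma$ and the type.
\end{lemma}

\begin{proof}
In~\eqref{eq:H}, write $H_0=\sum_{i=1}^Nm_iP_{\Lambda_i}$ with
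$m_1\ge\dots\ge m_N\ge m_{N+1}=0$. Put $\delta_j=m_j-m_{j+1}$ and
$M_j=\Lambda_1+\dots+\Lambda_j$. Since $\cR_t$ is stable under sums, and $\{0\}$
belongs to $\cA_t$ and to~$\cR_t$, we have $M_j^\flat\in\cK_t$. The matrix
$\sum_{i\le j}P_{\Lambda_i}$ is positive semidefinite with range~$M_j$. Summation
by parts therefore gives, for some $\eta>0$ that does not depend on the weights,
\[
\eta\sum_j\delta_jP_{M_j}\preceq H_0\preceq N\sum_j\delta_jP_{M_j}.
\]
Let $H_1=\eta\sum_j\delta_jP_{M_j^\flat}$. As $M_j^\flat\times\{0\}\subset M_j$,
we have $H[(d,v)]\ge H_1[d]$ for all~$v$. Thus $H_1\preceq H^\flat$.

The space $(M_j^\flat)^\perp$ is the projection of $M_j^\perp$ on~$\YY$, and both
decrease with~$j$. Take a basis of~$\YY$ adapted to the chain
$(M_j^\flat)^\perp$. Lift each basis vector $d$ to some $(d,v)\in M_j^\perp$,
where $j$ is the largest index with $d\in(M_j^\flat)^\perp$, or to $(d,0)$ if there
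is no such index. This defines a linear lift~$J$ that maps $(M_j^\flat)^\perp$
into $M_j^\perp$ for every~$j$. Hence
$|P_{M_j}Jd|\le\|J\|\,|P_{M_j^\flat}d|$, and
\[
H^\flat[d]\le H[Jd]\le\Gamma\|J\|^2\big(N\eta^{-1}H_1[d]+a|d|^2\big).
\]
The quantities $N$, $\eta$ and $J$ depend only on the ordered list
$(\Lambda_i)$, and there are finitely many such lists.
\end{proof}

Let $\theta$ be a finite convex function on an open convex set, and $\cH$ a closed
convex set of matrices. We write $\nabla^2\theta\in\cH$ if
$\int\theta\,\nabla^2\chi\in\cH$ for every smooth probability density~$\chi$ with
compact support in that set. Equivalently, the Hessians of all mollifications
of~$\theta$ take values in~$\cH$. We use four elementary facts.
\begin{itemize}
\item The property holds if $\nabla\theta$ is locally Lipschitz and its derivative
is in~$\cH$ almost everywhere, by integration by parts.
\item It passes to finite pointwise limits, since these are locally uniform.
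\item It passes to finite-valued expectations, by Fubini's theorem.
\item It gives $\nabla^2[\theta(F\cdot+b)]\in\cH'$ for every closed convex set
$\cH'\supset F^\top\cH F$, by mollifying~$\theta$ and passing to the limit.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:lipschitz}]
We let $\Gamma$ denote constants that depend only on the type and may increase
from line to line. We prove by backward induction that
\begin{equation}\label{eq:hessian}
\nabla^2V_t(\cdot,w)\in\cH(\cK_t,\Gamma)\quad\text{on }\cO,\text{ for all }w.
\end{equation}
This implies the theorem. Indeed, under the criterion, the $(p,p)$ block of $H_0$
in~\eqref{eq:H} vanishes. The mollifications of~$V_t$ then have
$\Gamma a$-Lipschitz gradients in~$p$, and so does their limit.

Assume~\eqref{eq:hessian} at stage $t+1$. Fix $w$, and write $S=S_{t+1}$.

$\bullet$ First, we integrate over~$S$. For $\nu_t(\cdot|w)$-almost every $w'$,
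the density $\rho=\rho_t(\cdot|w,w')$ has a finite first moment. Then
$\bar V(y)=\int_SV_{t+1}(y+s,w')\rho(s)\,ds$ is finite on~$\cO$, and
$\nabla^2\bar V\in\cH(\cK_{t+1},\Gamma)$. Given a test density~$\chi$, put
$H=\int\bar V\,\nabla^2\chi$ and $\theta(s)=\int V_{t+1}(y+s,w')\chi(y)\,dy$. The
function $\theta$ is smooth, convex and $\kappa$-Lipschitz on~$S$. For a unit
vector $e\in S$, the integral of $\partial_e^2\theta\ge0$ on any line of
direction~$e$ is thus at most~$2\kappa$. Hence
\[
H[e]=\int_S\partial_e^2\theta(s)\,\rho(s)\,ds
\le2\kappa\bar\rho\int_{S\cap e^\perp}(1+|s|)^{-\dim S}ds\le\Gamma a.
\]
If $\Lambda\in\cK_{t+1}$ is not orthogonal to~$S$, fix a unit vector $e\in S$ with
$P_\Lambda e\ne0$. From $m_\Lambda|P_\Lambda e|^2\le H[e]$ we get
$m_\Lambda\le\Gamma a$. All such terms can be deleted from~$H_0$ at the price of
increasing~$\Gamma$. Therefore
\[
\nabla^2\bar V\in\cH\big(\{\Lambda\in\cK_{t+1}\mid\Lambda\perp S\},\Gamma\big).
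\]

$\bullet$ Second, we compose with the dynamics. The matrix $F^\top P_\Lambda F$ is
positive semidefinite with range $F^\top\Lambda$, so it lies between two positive
multiples of $P_{F^\top\Lambda}$. There are finitely many pairs $(F,\Lambda)$.
Composing, then integrating over~$w'$, we obtain
$\nabla^2R_t(\cdot,w)\in\cH(\cR_t,\Gamma)$ on $\cO\times\RR^{n_u}$.

$\bullet$ Third, we approximate $V_t$. Write $L_t(\cdot,w)=h+\ell$, and note that
$\ell$ has the same kink spaces as $L_t(\cdot,w)$. For $0<\varepsilon\le a$, let
$\chi_\varepsilon$ be an even mollifier of radius~$\varepsilon$, and
\[
f_\varepsilon=\big(h+R_t(\cdot,w)\big)*\chi_\varepsilon+\varepsilon|u|^2 .
\]
This function is smooth and convex on $\cO^\varepsilon\times\RR^{n_u}$, where
$\cO^\varepsilon$ is the set of points at distance more than~$\varepsilon$ from
the complement of~$\cO$. Its Hessian takes values in $\cH(\cR_t,\Gamma)$. Let
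$V^\varepsilon=\inf_u(f_\varepsilon+\ell)$. Jensen's inequality gives
$V^\varepsilon\ge V_t(\cdot,w)$. Evaluating at an optimal control shows that
$V^\varepsilon$ is finite and tends pointwise to $V_t(\cdot,w)$.

Now fix $\varepsilon$ and a bounded open convex set $E$ whose closure lies
in~$\cO^\varepsilon$. For $0<\mu\le1$, let
$\ell^\mu(z)=\min_{z'}\{\ell(z')+|z-z'|^2/(2\mu)\}$ be the Moreau envelope, and let
$V^{\varepsilon,\mu}=\min_u(f_\varepsilon+\ell^\mu)\le V^\varepsilon$. For
$y\in E$, denote the minimizers by $z=(y,u(y))$ and~$z'$. As $V^\varepsilon$ is
bounded on~$E$, and $f_\varepsilon-\varepsilon|u|^2$ and $\ell$ have affine
minorants,
\[
\varepsilon|u(y)|^2+\frac{|z-z'|^2}{2\mu}\le c\,\big(1+|u(y)|+|z-z'|\big),
\]
with $c$ independent of $y\in E$ and~$\mu$. So $u(y)$ is bounded and
$|z-z'|^2=O(\mu)$, uniformly on~$E$. By lower semicontinuity,
$V^{\varepsilon,\mu}\to V^\varepsilon$ on~$E$ as $\mu\to0$. Moreover, for small
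$\mu$, the $p$-component of~$z'$ lies in~$\cP$ for all $y\in E$. It remains to
prove~\eqref{eq:hessian} for $V^{\varepsilon,\mu}$ on~$E$, for such~$\mu$.

$\bullet$ Fourth, we minimize. We have
$g:=\nabla\ell^\mu(z)=(z-z')/\mu\in\partial\ell(z')$. Let $\Psi$ be the face of
$\partial\ell(z')$ with $g\in\ri\Psi$, and let
$\Lambda=\spn(\Psi-\Psi)\in\cA_t$. As $\ell$ is polyhedral, only finitely many
sets~$\Psi$ occur. The set $\Psi$ determines $(I-P_\Lambda)g$. It also determines
$P_\Lambda z'$, because $\langle g_1-g_2,z'\rangle=\ell^*(g_1)-\ell^*(g_2)$ for
$g_1,g_2\in\Psi$, where $\ell^*$ is the conjugate of~$\ell$. Hence
$g=\mu^{-1}P_\Lambda z+c_\Psi$, with $c_\Psi$ depending only on $\Psi$ and~$\mu$.
Define
\[
Q^\Psi=f_\varepsilon+\frac1{2\mu}|P_\Lambda\cdot|^2+\langle c_\Psi,\cdot\rangle,
\qquad V^\Psi=\min_uQ^\Psi .
\]
The function $Q^\Psi$ is smooth, convex, and strongly convex in~$u$, with Hessian
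in $\cH(\{\Lambda\}\cup\cR_t,\Gamma)$. By the implicit function theorem, $V^\Psi$
is smooth, and its Hessian is $(\nabla^2Q^\Psi)^\flat$ evaluated at the minimizer.
By Lemma~\ref{le:schur}, this Hessian belongs to $\cH(\cK_t,\Gamma)$.

The function $f_\varepsilon+\ell^\mu$ is strongly convex in~$u$ and has a locally
Lipschitz gradient. So $u(\cdot)$ is locally Lipschitz, and so is
$\nabla V^{\varepsilon,\mu}(y)=\nabla_y(f_\varepsilon+\ell^\mu)(y,u(y))$. At
$z=(y,u(y))$, the gradients of $f_\varepsilon+\ell^\mu$ and $Q^\Psi$ agree. Thus
$u(y)$ also minimizes $Q^\Psi(y,\cdot)$, and
$\nabla V^{\varepsilon,\mu}(y)=\nabla V^\Psi(y)$. The finitely many sets
$\{\nabla V^{\varepsilon,\mu}=\nabla V^\Psi\}$ therefore cover~$E$. Two locally
Lipschitz maps have the same derivative almost everywhere on the set where they
agree. Hence $\nabla^2V^{\varepsilon,\mu}\in\cH(\cK_t,\Gamma)$ on~$E$.

Letting $\mu\to0$, then $\varepsilon\to0$, proves~\eqref{eq:hessian} at stage~$t$.
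The initial case $t=T$ follows from the third and fourth steps with no control and
with $R_T=0$.
\end{proof}

\section{Examples}
\label{sec:examples}

In this section, Assumption~\ref{as:recourse} is understood to hold.

\paragraph{Nondegenerate Noise.}
Let $S_t=\RR^{n_x}$ for all~$t$. Suppose that no kink space of
$L_1,\dots,L_{T-1},K$ contains a nonzero vector whose $x$- and $u$-components
vanish. By backward induction, the only space in $\cK_{t+1}$ orthogonal to
$S_{t+1}$ is~$\{0\}$, so $\cR_t=\{\{0\}\}$. The criterion at stage~$0$ then only
asks that no kink space of~$L_0$ contain a vector $(\lambda,q,0)$ with $q\neq0$.

In particular, $\Phi$ is differentiable for all dynamics~\eqref{eq:F},
differentiable costs, and differentiable convex constraints $G_i(x,p,u)\le0$ whose
active gradients with respect to $(x,u)$ are linearly independent. At stage~$0$,
we ask for independence with respect to~$u$.

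\paragraph{Degenerate Noise and a Kalman Condition.}
Let $A$, $B$, $C$ and $S_t=S$ be constant. For $t<T$, let $\cA_t$ consist of all
subspaces of $\{0\}\times\RR^{n_u}$, and let $\cA_T$ consist of all subspaces of
$\RR^{n_x}\times\{0\}$. Besides differentiable terms, this allows any convex costs
and constraints on the control, and any finite convex cost on the final state. By
induction in~\eqref{eq:recursion}, $\cK_{T-k}$ consists of all subspaces of
\[
\Big\{\Big((A^\top)^k\lambda,\ \sum_{j<k}C^\top(A^\top)^j\lambda\Big)\ \Big|\
\lambda\perp S+AS+\dots+A^{k-1}S\Big\}.
\]
So $\Phi$ is differentiable for every problem of this type if and only if
\[
\operatorname{range}\big((I+A+\dots+A^{T-1})C\big)\subset S+AS+\dots+A^{T-1}S.
\]
A scalar noise can thus suffice in any dimension, whatever the matrix~$B$.

\paragraph{Sizing a Storage Device.}
A stock evolves by $x_{t+1}=x_t+u_t+b(\bW_{t+1})+\bD_{t+1}$, with bounded noise,
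and has capacity $p\in\,]0,+\infty[$. Let $T\ge3$, $L_0=u^2$, $K=0$ and, for
$1\le t<T$,
\[
L_t=c_t(w)u+|u|+\iota_{\{0\le x+u\le p\}},
\]
where $c_t$ is a bounded price and $|u|$ is a transaction cost. In the coordinates
$(x,p,u)$, put $n_0=(1,0,1)$, $n_1=(1,-1,1)$ and $n_2=(0,0,1)$. The kink spaces
of~$L_t$ are the spans of the subsets of $\{n_0,n_2\}$ and of $\{n_1,n_2\}$.
\begin{itemize}
\item If all $S_t=\RR$, the first example applies. With uniformly bounded
densities, $\nabla\Phi$ is Lipschitz by Theorem~\ref{th:lipschitz}.
\item If all $S_t=\{0\}$, then $\cK_{T-1}$ contains
$\spn(n_0,n_2)^\flat=\RR(1,0)$. As $F^\top(1,0)=n_0$, the family $\cK_{T-2}$
contains $\spn(n_1,n_0)^\flat=\RR(0,1)$. This line survives until stage~$0$, and
the criterion fails.
\item Without the transaction cost, $n_2$ is absent and $\cK_t=\{\{0\}\}$ for
all~$t$. Taking $S_t=\{0\}$ in Theorem~\ref{th:lipschitz}, we find that
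$\nabla\Phi$ is Lipschitz for every bounded noise, even a finitely supported one.
\end{itemize}

\section{Conclusion}

The differentiability theorem of \cite{LCCD} extends to general noise once an
integrability condition is added. Under a recourse condition, its restrictions on
the role of the parameter can be replaced by a criterion that is necessary and
sufficient for each type of problem. For polyhedral plus smooth costs, this
criterion also gives a Lipschitz gradient, so that smooth first-order methods
apply to the original problem. We have not tried to optimize the
constant~$\Gamma$, which in our proof may grow rapidly with the horizon, nor to
bound the size of the families~$\cK_t$.

\end{document}
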